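# Fair k-Centers via One Growing Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair k-centers problem, a data set of $n$ points must be summarized by $k$ of its points, with a prescribed number taken from each demographic group. Jones, Nguyen and Nguyen (2020) proved that a 3-approximation can be found in $O(nk)$ time. Their proof uses two binary searches, a fast maximum-flow algorithm, linear-time selection, and two schemes for editing the flow network between tests. Later algorithms are easier to analyze, but they have weaker time bounds or a weaker factor. This paper gives a short, self-contained proof of the full theorem. The algorithm is one loop that grows a matching together with a lower bound on the optimum. It never guesses a radius and never deletes an edge, and its only subroutines are array scans and graph search.

## 1. Introduction

A small summary of a large data set can misrepresent the people described by the data. One remedy is to fix in advance how many representatives each demographic group receives. When the quality of the summary is the largest distance from a data point to its nearest representative, this gives the fair k-centers problem (Kleindessner et al., 2019).

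The main theorem of Jones et al. (2020) is that this problem has a deterministic 3-approximation algorithm with running time $O(nk)$, for any number of groups. This matches the time taken by the greedy algorithm of Gonzalez (1985) for the problem without fairness. No smaller constant factor can be reached in polynomial time unless P = NP (Thejaswi, 2026).

The factor 3 has a simple explanation. If the optimal radius is $r^*$, then some prefix of Gonzalez's sequence covers the data within $2r^*$ and can be made fair by moving each of its points at most $r^*$. The difficulty is to find such a prefix and such a move in $O(nk)$ time without knowing $r^*$. Earlier algorithms do so by testing candidate prefixes and radii, with a matching computation for each test.

This paper replaces those tests with a single matching computation. We match Gonzalez's points to groups in order, one augmenting path at a time. When there is no path, we add the shortest missing edge. We stop when the edges become so long that the balls around the points could overlap. Disjointness of these balls is then used twice. Applied to the optimal centers, it shows that no added edge is longer than $r^*$. Applied to the data points, it shows that at most $n$ edges are added in the whole run, so each can be found by a naive scan.

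## 2. The Problem

Let $S$ be a set of $n$ points with a metric $d$, partitioned into nonempty groups $S_1,\dots,S_m$. Group $f$ has an integer quota $k_f$ with $0\le k_f\le |S_f|$, and $k=\sum_f k_f\ge 1$. In particular $k\le n$. A set $C\subseteq S$ is *fair* if $|C\cap S_f|=k_f$ for every $f$. Writing $d(s,C)=\min_{c\in C}d(s,c)$, the optimal radius is

$$r^*=\min_{C\text{ fair}}\ \max_{s\in S}\ d(s,C).$$

A 3-approximation is a fair set $C$ with $d(s,C)\le 3r^*$ for all $s\in S$. As usual, evaluating a distance takes constant time.

Let $F=\{f:k_f\ge1\}$, so that $|F|\le k$. Only the groups in $F$ supply centers, although the points of all groups must be covered.

## 3. Related Works

Covering the data within $2r^*$ by well-separated points and then moving each point by at most $r^*$ goes back to Hochbaum and Shmoys (1986). Chen et al. (2016) combined this idea with matroid intersection. Their 3-approximation for matroid center applies to fair k-centers but takes at least quadratic time. Kleindessner et al. (2019) obtained the factor $3\cdot2^{m-1}-1$ in time $O(nkm^2+km^4)$.

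The closest work is that of Jones et al. (2020). One binary search finds the longest prefix of Gonzalez's sequence that can be shifted to a fair set within disjoint balls, and a second minimizes the length of the shift. Each test uses an $O(n\sqrt k)$ bound for Dinic's algorithm. The test radii are chosen by linear-time selection, and each search has its own method for deriving a network from an earlier one. The extension to range constraints by Nguyen et al. (2022) keeps both searches. We take two ideas from Jones et al.: shifting a prefix of Gonzalez's sequence, and the observation that disjoint balls yield at most $n$ edges. What we need of both is proved below.

Other algorithms avoid part of this machinery at a price. Chiplunkar et al. (2020) obtain the factor $3+\epsilon$ in two streaming passes. Moumoulidou et al. (2020) obtain the factor 3 in time $O(nk+m^2k^2\log k)$. Gadekar et al. (2024) give a short analysis of the factor 3, which also covers fair k-supplier. They use nested binary searches, and their time bound is $O((nk+k^{2.5})\log n\log k)$. Gadekar et al. (2025) count distance queries in an ordinal model, using the same table of point-to-group distances as we do. Their factor-5 algorithm binary searches for the prefix at which the matching radius overtakes a fixed fraction of the covering radius. Our stopping rule is a condition of the same kind.

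The matching tools are classical. The counting in Lemma 5.1 is the usual alternating-path proof of Hall's theorem (Hall, 1935), as in the Hungarian method (Kuhn, 1955). Raising a threshold only when no augmenting path exists is standard for bottleneck assignment (Garfinkel, 1971; Derigs & Zimmermann, 1978). The contribution here is to run that method along Gonzalez's sequence, with one stopping rule that gives both the factor 3 and the $O(nk)$ time bound.

## 4. The Greedy Sequence for Unfair k-Centers

We run Gonzalez's algorithm for $k+1$ steps. Choose $a_1\in S$ arbitrarily and put $d_1=\infty$. For $i=2,\dots,k+1$, let $a_i$ be a point of $S$ farthest from $A_{i-1}=\{a_1,\dots,a_{i-1}\}$, and put $d_i=d(a_i,A_{i-1})$. A point may repeat if $d_i=0$. Keeping the distance from every point to the current set in an array makes each step take $O(n)$ time. By construction,

$$d(s,A_{i-1})\le d_i\qquad\text{for all } s\in S \text{ and } 2\le i\le k+1. \tag{1}$$

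**Lemma 4.1.** *For every point $s$ and every $i\le k+1$, at most one index $j\le i$ satisfies $d(s,a_j)<d_i/2$.*

*Proof.* If $j<l\le i$, then the choice of $a_l$ gives

$$d(a_l,a_j)\ge d(a_l,A_{l-1})\ge d(a_i,A_{l-1})\ge d_i .$$

Hence $d(s,a_j)+d(s,a_l)\ge d_i$. □

## 5. The 3-Approximation Algorithm with One Matching

Call the indices $1,\dots,k+1$ *anchors*. A *pair* $(j,f)$ consists of an anchor $j$ and a group $f\in F$. Let $p(j,f)$ be a point of $S_f$ nearest to $a_j$, and let $w(j,f)=d(a_j,p(j,f))$ be the *weight* of the pair.

The algorithm keeps a current anchor $i$, a radius $r$, a set $E$ of pairs, and an assignment $\varphi$ of the anchors $j<i$ to groups. They satisfy two invariants:

- **(A)** $(j,\varphi(j))\in E$ for every $j<i$, and each group $f$ is assigned at most $k_f$ anchors.
- **(B)** Every $(j,f)\in E$ has $j\le i$ and $w(j,f)\le r$.

A group $f$ is *full* if it is assigned exactly $k_f$ anchors. Let $G$ be the directed graph on the anchors and the groups in $F$, with an arc $j\to f$ for each $(j,f)\in E$ and an arc $\varphi(j)\to j$ for each $j<i$.

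An *augmenting path* is a simple path in $G$ from $i$ to a group that is not full. To *augment*, assign each anchor on the path to the group that follows it. Anchor $i$ becomes assigned, the last group gains one anchor, and every other group keeps the same number.

---

**Algorithm 1** The 3-approximation for fair k-centers

**Input:** the groups $S_f$, the metric $d$, the quotas $k_f$
**Output:** a fair set $C$

```
 1  Compute a_j and d_j for j ≤ k+1, and p(j,f) and w(j,f) for all pairs
 2  i ← 1,  r ← 0,  E ← ∅
 3  while r < d_i/2 do
 4      if G has an augmenting path then
 5          augment along it, and set i ← i+1
 6      else
 7          t ← min( {d_i/2} ∪ { w(j,f) : j ≤ i, (j,f) ∉ E } )
 8          r ← max{r, t}
 9          if t < d_i/2 then add to E a pair attaining the minimum in line 7
10  C ← { p(j,φ(j)) : j < i }
11  Add arbitrary points of each S_f to C until |C ∩ S_f| = k_f, and return C
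```

---

Line 5 preserves (A), and line 8 ensures that line 9 preserves (B). By (A), $i-1\le\sum_f k_f=k$, so $d_i$ is always defined. Each iteration increases $i$, enlarges $E$, or sets $r=d_i/2$ and is the last. The algorithm therefore terminates.

### 5.1. A Growing Lower Bound: Approximation Analysis

**Lemma 5.1.** *Throughout Algorithm 1, $r\le r^*$.*

*Proof.* It suffices to show that $t\le r^*$ in line 7. This is immediate if $d_i/2\le r^*$, so assume $r^*<d_i/2$.

Let $I\subseteq\{1,\dots,i\}$ and $R\subseteq F$ be the anchors and the groups reachable from $i$ in $G$. There is no augmenting path, so every group in $R$ is full. The set $I$ contains all anchors assigned to these groups, and also the unassigned anchor $i$. Hence

$$|I|>\sum_{f\in R}k_f .$$

Fix an optimal fair set, and for each $j\in I$ choose a center $c_j$ from it with $d(a_j,c_j)\le r^*<d_i/2$. By Lemma 4.1 these centers are distinct. The optimal set has only $\sum_{f\in R}k_f$ points in the groups of $R$, so some $c_j$ belongs to a group $f\in F\setminus R$. Since $j$ is reachable and $f$ is not, $(j,f)\notin E$. Therefore $t\le w(j,f)\le d(a_j,c_j)\le r^*$. □

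**Theorem 5.2.** *Algorithm 1 returns a 3-approximation.*

*Proof.* By (A), line 10 selects at most $k_f$ points from each $S_f$, so line 11 returns a fair set.

When the loop ends, $d_i\le 2r\le 2r^*$. In particular $d_i$ is finite, so $i\ge2$. Let $s\in S$. By (1), some $j<i$ has $d(s,a_j)\le d_i\le 2r$. By (A) and (B), the center $p(j,\varphi(j))\in C$ is within $r$ of $a_j$. Thus $d(s,C)\le 3r\le 3r^*$. □

### 5.2. Counting the Edges: Runtime Analysis

**Lemma 5.3.** *At most $n$ pairs are added to $E$ in the whole run.*

*Proof.* Pairs are never removed, so consider the moment just after the last addition. By the tests in lines 3 and 9, we have $r<d_i/2$ at that moment. By (B), every $(j,f)\in E$ then has $j\le i$ and $d(a_j,p(j,f))<d_i/2$. So the point $p(j,f)$ determines $j$, by Lemma 4.1. It also determines $f$, because the groups are disjoint. Hence $p$ maps $E$ injectively into $S$. □

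**Theorem 5.4** (Theorem 5.5 of Jones et al., 2020). *Fair k-centers has a deterministic 3-approximation algorithm with running time $O(nk)$.*

*Proof.* By Theorem 5.2, it remains to bound the running time of Algorithm 1.

*Outside the loop.* The greedy sequence takes $O(nk)$ time. For each anchor $j$, one scan of $S$ finds $p(j,f)$ and $w(j,f)$ for all $f$. Lines 10 and 11 take $O(n)$ time, using one counter per group.

*Lines 7–9.* For each anchor, store its lightest pair outside $E$, if it has one. Line 7 scans at most $k+1$ stored pairs. When $(j,f)$ enters $E$, recompute the stored pair of $j$ by scanning the at most $k$ groups in $F$. One execution thus takes $O(k)$ time, and by Lemma 5.3 there are at most $n+1$ executions.

*Lines 4–5.* By Lemma 5.3, $G$ always has at most $n+k$ arcs, on at most $2k+1$ vertices. For each new value of $i$, build the adjacency lists of $G$ and search from $i$, marking each vertex reached and recording its parent. While $i$ stays fixed, $G$ changes only by gaining arcs. When a new arc leads from a marked vertex to an unmarked one, continue the search along that arc, keeping all marks. The marked vertices are then exactly the reachable ones. So line 4 succeeds once a group that is not full has been marked, and the parents give the path. Each vertex and arc is handled $O(1)$ times for a fixed $i$. This costs $O(n)$ for each of the at most $k+1$ values of $i$.

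Each of the three parts takes $O(nk)$ time in total. □

## 6. Conclusion

The theorem of Jones et al. (2020) follows from Gonzalez's sequence, augmenting paths, and two applications of Lemma 4.1. The proof holds for all $n$, $k$ and $m$ and relies on no outside theorem. It needs no binary search, maximum-flow bound, sorting, selection algorithm or priority queue. The algorithm also certifies its answer, since it ends with a number $r\le r^*$ and a fair set of radius at most $3r$.

Some matching argument is needed in any proof. Given a bipartite graph with $k$ vertices on each side, $n$ edges and no isolated vertices, make each edge a point. Group the points by right endpoint and give every group quota 1. Put two distinct points at distance 1 if they share a left endpoint, and at distance 4 otherwise. A fair set has radius at most 1 if it is a perfect matching, and radius 4 if it is not. The theorem therefore implies that a perfect matching, if one exists, can be found in $O(nk)$ time. This is the textbook bound for augmenting paths, and that textbook argument is all the matching theory our proof uses.
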